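# The cost of $\ell_1$ regression near its breakdown point: lower bounds for deterministic least squares iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many least squares fits are needed to recover $f$ from $y=Xf+e$. The $n\times p$ design is accessed only through such fits and matrix-vector products, and the number $k$ of outliers does not exceed the breakdown point of the $\ell_1$ estimator. For large $n$ and every deterministic method, we construct an instance on which a number of fits of order $n/\log^2 n$ leaves an $\ell_1$ prediction error of at least $\|e\|_1/4$. More generally, suppose that the leverage constant satisfies $2c_k-1\ge\delta$, with $\delta$ below an absolute constant. In the worst case over $k$ and $p$, the deterministic cost of bringing the error below $\|e\|_1/4$ is then $\min\{n,(n/\delta^2)^{1/3}\}$, up to a factor $O(\log^2 n)$. The second term is attained by a variant of the forward-backward algorithm of Flores and Briceño-Arias that is given $\|e\|_1$. If the positions of the outliers are also given, $O(n^{1/3})$ fits suffice for every $\delta>0$.

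## 1. Introduction

This paper concerns the estimation of a vector $f\in\mathbb R^p$ from $n>p$ observations
$$y=Xf+z+e,\tag{1.1}$$
where $X$ is a fixed design of full rank, $z$ is noise, and $e$ has at most $k$ nonzero entries, of arbitrary size.

The number of outliers that the $\ell_1$ estimator tolerates depends only on the design [7, 12]. Flores and Briceño-Arias [6] express it through the *leverage constants*
$$c_k(X)=\min_{|M|=k}\ \min_{g\ne0}\ \frac{\sum_{i\notin M}|(Xg)_i|}{\|Xg\|_1},\qquad m(X)=\max\{k\mid c_k(X)>1/2\}.$$
When $z=0$, the $\ell_1$ estimator returns $f$ for every $e$ if and only if $k\le m(X)$. Under the same condition, they bound the error of the $\ell_1$ estimator and of its regularization $\ell_1\square\ell_2$, which is Huber's estimator. Both bounds are inversely proportional to the *margin* $2c_k-1$.

To compute the regularized estimator they propose a forward-backward algorithm. An iteration consists of a soft thresholding and one least squares fit, that is, one product with the hat matrix $H=X(X^\top X)^{-1}X^\top$. They prove convergence, but give no bound on the number of iterations.

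One may hope that the hypothesis $k\le m(X)$ makes few iterations sufficient. It guarantees that the optimal residual is sparse, and that every other set of $k$ outliers would be corrected too. An algorithm could try to exploit this by acceleration, by hard thresholding, or by an exhaustive search between fits.

We show that no deterministic algorithm can gain much in this way. For large $n$, each one fails on some noiseless instance with $k\le m(X)$ until it has made order $n/\log^2n$ fits. For margins at least $\delta$, with $\delta$ below an absolute constant, let $\mathcal T(n,\delta)$ be the deterministic cost of reaching $\|X(\hat g-f)\|_1<\|e\|_1/4$, in the worst case over $k$ and $p$. We prove
$$\frac1C\min\Big\{\frac{n}{\log^2n},\ \frac{(n/\delta^2)^{1/3}}{\log n}\Big\}\le\mathcal T(n,\delta)\le C\min\big\{n,\ (n/\delta^2)^{1/3}\big\}.\tag{1.2}$$
The margin that controls the statistical error in [6] therefore also controls the computational cost. Up to logarithms, the cost rises from $n^{1/3}$ to $n$ as the margin falls from a constant to $1/n$. The lower bound is our main result.

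Section 2 reviews related work. In Section 3 we build a design in response to the queries of a given method. In Section 4 we place the outliers, estimate the leverage constant, and prove the lower bound. Section 5 contains the algorithm, and Section 6 discusses what remains open. A probabilistic estimate is proved in the Appendix.

### 1.1. Notation and preliminaries

Let $N=\{1,\dots,n\}$. For $M\subset N$, we write $\mathbb 1_M$ for its indicator vector and $\|x\|_{q,M}$ for the $\ell_q$ norm of $x$ restricted to $M$. The number of nonzero entries of $x$ is $\|x\|_0$, and the sum of the $k$ largest $|x_i|$ is $\|x\|_{(k)}$. The function
$$\Delta(x)=\|x\|_1-2\|x\|_{(k)}=\min_{|M|=k}\big(\|x\|_{1,N\setminus M}-\|x\|_{1,M}\big)$$
is even and $1$-Lipschitz for the $\ell_1$ norm. The margin $2c_k(X)-1$ is the minimum of $\Delta(x)/\|x\|_1$ over $\operatorname{ran}X\setminus\{0\}$. We put $\ell=\log n$ and $s_+=\max\{s,0\}$. The letters $C,C',C_0,C_1,\dots$ denote absolute constants.

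**Definition 1.1.** A *method with $T$ calls* is a deterministic measurable procedure which receives $y,n,p,k$ and a number $R$, makes at most $T$ calls, and returns $\hat g\in\mathbb R^p$. A call provides one of
$$Hw,\qquad (X^\top X)^{-1}X^\top w,\qquad X^\top w,\qquad Xg,$$
for a vector $w$ or $g$ that may depend on all previous answers. The method has no other access to $X$. Its arithmetic is exact, and computation between calls is unrestricted.

In the lower bound, $R$ will be the exact value of $\|e\|_1$. Note that $p$ calls reveal $X$. We use two classical results.

**Lemma 1.2.**

1. (Kashin [9].) There is an absolute constant $\kappa_0>0$ such that every $\mathbb R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|x\|_1\ge\kappa_0\sqrt m\,\|x\|_2$.
2. (Contraction principle, see [15, Lemma 26.9].) Let $\mathcal A\subset\mathbb R^d$ be bounded, let $\psi\colon\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz, and let $\varepsilon_i$ be independent uniform signs. Then
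$$\mathbb E\sup_{x\in\mathcal A}\sum_i\varepsilon_i\psi(x_i)\le\Lambda\,\mathbb E\sup_{x\in\mathcal A}\sum_i\varepsilon_ix_i.$$

## 2. Connections with sparse reconstruction and oracle complexity

The condition $c_k(X)>1/2$ is the null space property of order $k$ for the matrix $I-H$. It turns accuracy in the objective into accuracy in the fit, through the following inequality.

**Lemma 2.1** ([6, Lemma 3.3], after [7]). *Let $|M|\le k$, $r\in\mathbb R^n$ and $x\in\operatorname{ran}X$. Then*
$$\|r-x\|_1-\|r\|_1\ge(2c_k-1)\|x\|_1-2\|r\|_{1,N\setminus M}.$$

*Proof.* By the triangle inequality, the left side is at least $\|x\|_{1,N\setminus M}-\|x\|_{1,M}-2\|r\|_{1,N\setminus M}$. ∎

Roulet, Boumal and d'Aspremont [14] use this sharpness to obtain linear convergence of restarted first-order methods, at a rate that deteriorates with the margin; see also [1]. These are upper bounds for particular methods.

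Karmarkar, O'Carroll and Sidford [8] solve $\ell_2$-$\ell_1$ matrix games to accuracy $\epsilon$ with $\epsilon^{-2/3}$ products, up to logarithms. Their theorem applies to the minimization of $\|(I-H)(y-s)\|_2$ over an $\ell_1$ ball. With $\epsilon$ of order $\delta/\sqrt n$, it gives the upper bound in (1.2) up to logarithms. That exponent is therefore due to them, and Section 5 adds a short proof without logarithms.

Lower bounds are known for matrix games, against deterministic methods [10] and randomized ones [17], and for linear systems [13, 2, 5]. They do not give (1.2), because their instances need not have a sparse solution or the null space property. Nor is it enough to place a hard linear system on a known set of corrupted rows. As Remark 5.3 shows, every such instance is solved with $O(n^{1/3})$ calls, however small the margin. A larger lower bound has to hide the positions of the outliers, while keeping *all* sets of $k$ outliers correctable.

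Our proof borrows two ideas. The first is Nemirovsky's resisting oracle [13], which answers each query with new orthogonal directions. We run many of its chains at once, in the spirit of the block Krylov reduction of [3]. The second is Talagrand's use of the contraction principle to sample the coordinates of a subspace of $\ell_1$ [16]. We use it to choose the outliers after the method has stopped.

## 3. A design built from the queries

Fix a method with $T$ calls and its input. Set $J=3T+2$ and $p=J+1$, and let $d$ be an integer with $8J\le d\le n/2$.

Let $E\subset\mathbb R^n$ be the space of vectors supported on $\{1,\dots,d\}$. Write $\mathbb 1$ for the indicator of this set and $x_E$ for the projection of $x$ on $E$. By Lemma 1.2, there is a subspace $B\subset E^\perp$ of dimension at least $2J$ with
$$(\forall b\in B)\qquad\|b\|_1\ge\kappa_0\sqrt{n/2}\,\|b\|_2.\tag{3.1}$$
Fix a unit vector $w_1\in B$.

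The data will be constant on the first $d$ rows, and every fitted vector will sum to zero there. These rows then contribute a constant to the $\ell_1$ loss as long as their residuals are nonnegative. The tie is broken by the other rows, through an ill-conditioned system which we now construct.

We maintain mutually orthogonal subspaces $V$, $U$, $F$, with sum $W$. The space $V$ will lie in $\operatorname{ran}X$, the space $U$ will lie in $\ker X^\top$, and $F$ is undecided. Initially
$$V=F=\{0\},\qquad U=\mathbb R\mathbb 1\oplus(E\oplus B)^\perp .$$

**Step $j$.** The step starts from a unit vector $w_j$ that lies in $F$, in $E\cap W^\perp$, or in $B\cap W^\perp$. In the last two cases we call $w_j$ a *source*. Draw $q_j$ uniformly from the unit sphere of $E\cap(W+\mathbb Rw_j)^\perp$, and take any unit vector $r_j\in B\cap(W+\mathbb Rw_j)^\perp$. Put
$$\xi_j=(q_j+r_j)/\sqrt2,\qquad\varphi_j=(q_j-r_j)/\sqrt2,$$
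and update
$$V\leftarrow V+\mathbb R(w_j+\xi_j),\qquad U\leftarrow U+\mathbb R(w_j-\xi_j),\qquad F\leftarrow(F\cap w_j^\perp)+\mathbb R\varphi_j.$$
Finally, choose a unit vector $g_j\in\mathbb R^p$ orthogonal to $g_1,\dots,g_{j-1}$, and commit to
$$Xg_j=(w_j+\xi_j)/\sqrt2.\tag{3.2}$$

The three subspaces stay orthogonal. Their sum is spanned by the initial $U$, the sources, and the vectors $q_j,r_j$. In particular it is invariant under the projections on $E$ and on $B$. The sources and the vectors $q_j,r_j$ together form an orthonormal family.

**Answering the calls.** Step 1 uses the source $w_1$. A call on $w\in\mathbb R^n$ is handled by at most three steps. They start, in this order, from the normalized projections of $w$ on the current spaces $E\cap W^\perp$, $B\cap W^\perp$ and $F$. A step is skipped if its projection vanishes.

After the first two steps $w\in W$, and after the third $w\in V\oplus U$. We answer $Hw$ by the projection of $w$ on $V$. We answer both $X^\top w$ and $(X^\top X)^{-1}X^\top w$ by $\sum_j g_j\,(w_j+\xi_j)^\top w/\sqrt2$.

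For a call on $g\in\mathbb R^p$ outside the span of the $g_j$, we make one step from any source in $E$, and choose the new $g_j$ so that the span contains $g$. The value of $Xg$ is then given by (3.2). The output $\hat g$ is treated as one more call of this kind.

We add steps, if necessary, so that there are exactly $J$. From now on $V$ and $U$ denote the final subspaces.

**Lemma 3.1.** *For every $x^*\in U^\perp\setminus V$ there is an $n\times p$ matrix $X$ with orthonormal columns such that $\operatorname{ran}X=V+\mathbb Rx^*$, all the answers are correct, and $X\hat g\in V$.*

*Proof.* Complete $g_1,\dots,g_J$ to an orthonormal basis by $g_p$. Define $X$ by (3.2), and let $Xg_p$ be the normalized projection of $x^*$ on $V^\perp$. When a call on $w$ was answered, $w$ belonged to the current $V\oplus U$. Every $Xg_j$ defined afterwards, including $Xg_p$, is orthogonal to that space. The remaining assertions follow from (3.2). ∎

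We next describe $V$ and $U^\perp$. Let $Q=[q_1\cdots q_J]$, and let $S$ be the $J\times J$ matrix with entries $S_{ij}=\varphi_i^\top w_j$. It is strictly upper triangular. Its columns corresponding to sources vanish, and the others are orthonormal, so $\|S\|\le1$.

Define $\lambda_j=w_j$ if $w_j$ is a source, and $\lambda_j=\sum_{i<j}S_{ij}\lambda_i$ otherwise. Set
$$Zx=\sum_j(\lambda_j^\top x)\,q_j,\qquad Yx=\frac{\mathbb 1^\top x}{d}\,\mathbb 1+QQ^\top x-\sqrt2\,Zx .$$
Both maps take values in $E$. For $a\in\mathbb R^J$ write
$$\sum_ja_j(w_j+\xi_j)=h(a)+b(a),\qquad h(a)\in E,\quad b(a)\in B,$$
and put
$$\tau(a)=\|a\|_2/\sqrt d,\qquad D(a)=\|(I-S)a\|_2 .$$

**Lemma 3.2.** *The following statements are true for every run of the construction.*

1. *$\|\lambda_j\|_2=1$ for all $j$.*
2. *If $x\in E+\mathbb Rw_1$, then $x-Yx\in U^\perp$.*
3. *$r_j^\top b(a)=((I-S)a)_j/\sqrt2$ for all $j$, and $|w_1^\top b(a)|\le\sqrt J\,D(a)$.*
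4. *$\|h(a)-\sqrt2\,Qa\|_2^2\le3\|a\|_2D(a)$.*

*Proof.* 1: The linear map $\varphi_i\mapsto\lambda_i$ is at all times an isometry from $F$ onto the span of the sources. Indeed, a step from a source adds one orthogonal unit vector to each side. A step from $w_j\in F$ replaces $w_j$ by $\varphi_j$, which has the same image.

2: Let $x'=x-Yx$ and $\gamma_j=\lambda_j^\top x$. Then $x'$ is orthogonal to the initial $U$, and $q_j^\top x'=\sqrt2\gamma_j$ and $r_j^\top x'=0$. Hence $\xi_j^\top x'=\varphi_j^\top x'=\gamma_j$. For a source, $w_j^\top x'=w_j^\top x=\gamma_j$. For the other steps, $w_j^\top x'=\sum_iS_{ij}\gamma_i=\gamma_j$. Thus $x'\perp w_j-\xi_j$ for all $j$.

3: By the definition of $S$,
$$h(a)=\sum_{\text{sources in }E}a_jw_j+\frac{Q(I+S)a}{\sqrt2},\qquad b(a)=\sum_{\text{sources in }B}a_jw_j+\sum_j\frac{((I-S)a)_j}{\sqrt2}\,r_j .$$
This gives the first claim, and $w_1^\top b(a)=a_1$. The vector $\gamma=(\lambda_j^\top w_1)_j$ has entries in $[-1,1]$ and satisfies $\gamma-S^\top\gamma=(1,0,\dots,0)^\top$. Therefore $|a_1|=|\gamma^\top(I-S)a|\le\sqrt J\,D(a)$.

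4: The sum of $a_j^2$ over all sources is $\|a\|_2^2-\|Sa\|_2^2\le2\|a\|_2D(a)$. By the formula for $h(a)$, the left side is at most $2\|a\|_2D(a)+D(a)^2/2$. It remains to use $D(a)\le2\|a\|_2$. ∎

The next lemma says that a vector of $V$ with a small component in $B$ has almost no spikes. It also says that a typical sign vector can be moved into $U^\perp$ by a uniformly small correction. The proof is in the Appendix.

**Lemma 3.3.** *There is an absolute constant $C_0\ge8$ with the following property. If $\ell\le J\le d/C_0$ and $d\le n/2$, then for every method and every input some run of the construction satisfies*
$$(\forall a\in\mathbb R^J)\qquad\sum_i\big(|h_i(a)|-C_0\sqrt\ell\,\tau(a)\big)_+\le C_0\sqrt d\,D(a),\tag{3.3}$$
$$(\forall a\in\mathbb R^J)\qquad\|h(a)\|_1\ge d\,\tau(a)/C_0-C_0\sqrt d\,D(a),\tag{3.4}$$
$$\max\big\{\mathbb E_\varepsilon\|Y\varepsilon\|_\infty,\ \|Yw_1\|_\infty\big\}\le\rho:=C_0\sqrt{J\ell/d},\tag{3.5}$$
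*where the first $d$ entries of $\varepsilon\in E$ are independent uniform signs.*

## 4. A lower bound below the breakdown point

Throughout this section we assume that
$$T\ge\log n,\qquad C\,T\log^{3/2}n\le k\le\frac{n}{C\sqrt{\log n}},\tag{4.1}$$
where $C$ is sufficiently large. We set
$$L=\lceil64C_0^2\sqrt\ell\,\rceil,\qquad d=Lk,\qquad\beta=\frac1{4\rho},\qquad y=\mathbb 1-\beta w_1,\qquad R=d.$$
Both $L^2\rho^2=C_0^2LJ\ell/k$ and $d/n$ are at most an absolute constant divided by $C$. Hence Lemma 3.3 applies and, by (3.1), we may assume
$$L\rho\le1/6,\qquad(\forall b\in B)\quad16C_0\sqrt d\,\|b\|_2\le\|b\|_1.\tag{4.2}$$

We run the method on these data and fix a run as in Lemma 3.3. We first find a vector of outliers that is compatible with every answer. It must be exactly sparse, and none of its nonzero entries may be small.

**Lemma 4.1.** *There are a set $M\subset\{1,\dots,d\}$ with $|M|=k$ and a vector $e$ supported on $M$ such that*
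$$e-y\in U^\perp,\qquad e_i\ge L/2\quad(i\in M),\qquad\|e\|_1=d.$$

*Proof.* Divide $\{1,\dots,d\}$ into $k$ blocks of length $L$. Draw the signs $\varepsilon$, and choose in each block one index uniformly among those where $\varepsilon$ is largest. Let $M$ be the set of chosen indices, and let $\mu=L\mathbb 1_M-\mathbb 1$.

By symmetry, given $M$, a chosen sign has mean $1-2^{1-L}$ and each block sum has mean zero. Therefore $\mu=\kappa\,\mathbb E[\varepsilon\mid M]$, where $\kappa=(L-1)/(1-2^{1-L})\le L$.

Let $\mathcal A=\{u_E\mid u\in U,\ \|u_E\|_1\le1\}$ and $\psi(s)=s-|s|/2$. By Lemma 3.2(2),
$$(\forall u\in U)\ (\forall x\in E+\mathbb Rw_1)\qquad u^\top x=u_E^\top Yx.\tag{4.3}$$
Jensen's inequality, the contraction principle, (4.3), (3.5) and (4.2) give
$$\mathbb E\sup_{v\in\mathcal A}\sum_i\mu_i\psi(v_i)\le\frac{3L}2\,\mathbb E\sup_{v\in\mathcal A}v^\top\varepsilon\le\frac{3L}2\,\mathbb E\|Y\varepsilon\|_\infty\le\frac14 .$$
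Fix an $M$ for which the supremum on the left is at most $1/4$. For every $u\in U$ we then have, by (4.3) and the choice of $\beta$,
$$u^\top(\mu+\beta w_1)\le\Big(\frac12\sum_{i\le d}\mu_i|u_i|+\frac14\|u_E\|_1\Big)+\frac14\|u_E\|_1=\frac L2\|u\|_{1,M}.$$

The right side is the support function of the cube of vectors supported on $M$ with entries in $[-L/2,L/2]$. By separation in $U$, some $\zeta$ in this cube has the same projection on $U$ as $\mu+\beta w_1$.

Set $e=L\mathbb 1_M-\zeta$. Then $e-y=\mu+\beta w_1-\zeta\in U^\perp$, and $e_i\ge L/2$ on $M$. Since $\mathbb 1\in U$ and $e\ge0$, we also get $\|e\|_1=\mathbb 1^\top y=d$. ∎

Put $x^*=e-y$. We now estimate the leverage constant of the space $V+\mathbb Rx^*$.

**Lemma 4.2.** *Let $t\ge0$ and $x\in tx^*+V$. Then*
$$\Delta(x)\ge\frac1{C_1}\min\Big\{1,\frac{\sqrt n}{J\sqrt{d\ell}}\Big\}\|x\|_1\qquad\text{and}\qquad\|x\|_1\ge\frac{td}4 .$$

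*Proof.* Write $x=tx^*+h(a)+b(a)$, and abbreviate $h=h(a)$, $\tau=\tau(a)$, $D=D(a)$. Then $x=x_E+b$, where
$$x_E=t(e-\mathbb 1)+h,\qquad b=t\beta w_1+b(a)\in B.$$
Lemma 3.2(3) gives
$$D\le\sqrt2\,\|b\|_2,\qquad t\beta\le\|b\|_2+\sqrt J\,D\le3\sqrt J\,\|b\|_2.\tag{4.4}$$
By (4.2) and (4.4),
$$\Delta(x)\ge\Delta(x_E)+\|b\|_1-2\sqrt k\,\|b\|_2\ge\Delta(x_E)+3C_0\sqrt d\,D+\tfrac12\|b\|_1.\tag{4.5}$$
Since $\|e-\mathbb 1\|_1\le2d$ and $\|h\|_2\le\sqrt2\|a\|_2$, we also have
$$\|x_E\|_1\le2dt+\sqrt2\,d\tau.\tag{4.6}$$

*Case 1: $\tau\ge8C_0t$.* By (3.3) and the choice of $L$,
$$\|h\|_{(k)}\le C_0\sqrt\ell\,k\tau+C_0\sqrt d\,D\le\frac{d\tau}{64C_0}+C_0\sqrt d\,D.$$
Together with (3.4), this yields
$$\Delta(x_E)\ge\Delta(h)-2dt\ge\frac{d\tau}{4C_0}-3C_0\sqrt d\,D .$$
Hence $\Delta(x)\ge d\tau/(4C_0)+\|b\|_1/2$ by (4.5). From (4.6) we get $\|x_E\|_1\le2d\tau$, so $\Delta(x)\ge\|x\|_1/(8C_0)$. Moreover, $\|x\|_1\ge\Delta(x)\ge2dt$.

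*Case 2: $\tau<8C_0t$.* Now $C_0\sqrt\ell\,\tau\le Lt/8$. By (3.3), the excesses $\nu_i=(|h_i|-Lt/8)_+$ satisfy $\sum_i\nu_i\le C_0\sqrt d\,D$. Put $\theta=Lt/4$. Since $L\ge8$, Lemma 4.1 gives
$$x_i\ge\theta-\nu_i\quad(i\in M),\qquad x_i\ge-\theta-\nu_i\quad(i\le d,\ i\notin M).\tag{4.7}$$

As $x\perp\mathbb 1$, we have $\|x_E\|_1=2\sum_{i\le d}(x_i)_+$. Also, $\|x_E\|_{(k)}\le k\theta+\sum_{i\le d}(|x_i|-\theta)_+$. Thus
$$\tfrac12\Delta(x_E)\ge\sum_{i\le d}\chi(x_i)-k\theta,\qquad\text{where }\chi(s)=s_+-(|s|-\theta)_+ .$$
The function $\chi$ is nondecreasing and $1$-Lipschitz, with $\chi(\theta)=\theta$ and $\chi(-\theta)=0$. Since $|M|=k$, (4.7) gives $\Delta(x_E)\ge-2C_0\sqrt d\,D$. By (4.5), $\Delta(x)\ge\|b\|_1/2$.

On the other hand, (4.6), (4.4) and (3.1) give
$$\|x_E\|_1\le14C_0dt\le168C_0^2J\sqrt{d\ell}\,\|b\|_2\le C'J\sqrt{d\ell/n}\,\|b\|_1 .$$
This proves the first inequality. For the second, (4.7), (4.4) and (4.2) give
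$$\|x\|_1\ge k\theta-C_0\sqrt d\,D+\|b\|_1\ge k\theta=td/4 .\qquad∎$$

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $n,k,T$ satisfy (4.1), let $p=3T+3$, and let $R>0$. For every deterministic method with $T$ calls, there are an $n\times p$ design $X$ with orthonormal columns and data $y=Xf+e$, with $\|e\|_0=k$ and $\|e\|_1=R$, such that*
$$2c_k(X)-1\ge\frac1C\min\Big\{1,\ \frac{\sqrt{n/k}}{T\log^{3/4}n}\Big\}\tag{4.8}$$
*and the output of the method satisfies*
$$\|X(\hat g-f)\|_1\ge\tfrac14\|e\|_1 .$$
*In particular $k\le m(X)$, so the $\ell_1$ estimator equals $f$.*

*Proof.* By rescaling the data and the output, we may assume that $R=d$. The second inequality of Lemma 4.2 shows that $x^*\notin V$. Let $X$ be given by Lemma 3.1, and define $f$ by $Xf=-x^*=y-e$.

The first inequality of Lemma 4.2 gives (4.8), because $J\le5T$ and $d\ell\le C'k\ell^{3/2}$. On this instance the method receives the answers of Section 3, so $X\hat g\in V$. Hence $X(\hat g-f)\in x^*+V$, and its $\ell_1$ norm is at least $d/4$. The last assertion follows from Lemma 2.1. ∎

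**Remark 4.4.** Here $T=p/3-1$, whereas $p$ calls reveal the design. Thus, for $p$ between constant multiples of $\log n$ and of $n/\log^2n$, and divisible by $3$, no deterministic method that is valid for all $k\le m(X)$ saves more than a factor $3$ over reading every column.

**Remark 4.5.** The theorem covers Algorithm 1 of [6] with any deterministic rule for choosing the initial point, the step sizes and the threshold $\sigma$ from the data and the previous fits. The estimator itself is accurate on these instances. Its loss lies between $\sigma\|r\|_1-n\sigma^2/2$ and $\sigma\|r\|_1$, where $r$ is the residual. By Lemma 2.1 its error is at most $n\sigma/(4c_k-2)$, whatever the value of $R$.

## 5. Algorithm

We now show that Theorem 4.3 is nearly sharp. We modify the forward-backward iteration of [6] in two ways. The proximal step is restricted by all the linear equations learned so far. In addition, a coordinate that becomes large is removed from the metric, at the price of one fit. A separate treatment of large coordinates also underlies the exponent $1/3$ in [4].

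**Algorithm 1.** Given $K\ge1$ and $R>0$, set $\tau=32R/K$ and $\alpha=R\sqrt{24/(Kn)}$. Start from $x=0$, $G=N$ and $A=\mathbb R^n$. For $t=1,\dots,K$:

1. Let $s_t$ minimize $\alpha\|s\|_1+\frac12\|s-x\|_{2,G}^2$ over $s\in A$.
2. Compute $u_t=(I-H)(y-s_t)$, and add the equation $u_t^\top(y-s)=0$ to those defining $A$.
3. Replace $x$ by $x+\theta_t(s_t+u_t-x)$, with the largest $\theta_t\in[0,1]$ that keeps $\|x\|_{\infty,G}\le\tau$.
4. If $\theta_t<1$, remove from $G$ one index $i$ with $|x_i|=\tau$. Compute $u=(I-H)\mathbb 1_{\{i\}}$, and add the equation $u^\top(y-s)=0$ to those defining $A$.

Return $\hat g=(X^\top X)^{-1}X^\top(y-\bar s)$, where $\bar s=\sum_t\theta_ts_t/\sum_t\theta_t$.

Step 1 is a convex quadratic program and makes no call. As in [6], we let $f_n$ be the least squares estimator on the data $Xf+z$, and put $\bar b=(I-H)z$.

**Theorem 5.1.** *Suppose that $R\ge\min_g\|y-Xg\|_1$. Then Algorithm 1 makes at most $3K/2+1$ calls, and*
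$$\|y-X\hat g\|_1\le\min_g\|y-Xg\|_1+46R\sqrt n\,K^{-3/2}.$$
*If moreover $y$ is given by (1.1), with $M=\operatorname{supp}e$ and $|M|\le k\le m(X)$, then*
$$\|X(\hat g-f_n)\|_1\le\frac{2\|\bar b\|_{1,N\setminus M}+46R\sqrt n\,K^{-3/2}}{2c_k-1}.$$

*Proof.* Let $s^*$ be an optimal residual. Every equation defining $A$ comes from a vector of $\ker X^\top$, so $s^*\in A$ throughout. For the same reason, $s_t\in A$ implies that $u_t$ is orthogonal to $u_1,\dots,u_{t-1}$ and is supported on the current $G$. Also, $u_t^\top(s^*-s_t)=\|u_t\|_2^2$.

Let $\eta(s)=\max_{|v|\le\tau}(vs-v^2/2)\le\tau|s|$, and consider
$$\Phi=\sum_{i\in G}\big(\eta(s_i^*)-x_is_i^*+x_i^2/2\big).$$
All its terms are nonnegative, and initially $\Phi\le\tau R$.

At iteration $t$, let $q$ equal $x-s_t$ on $G$ and zero elsewhere. The optimality of $s_t$ gives $q^\top(s_t-s^*)\ge\alpha(\|s_t\|_1-\|s^*\|_1)$. Consequently,
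$$(q-u_t)^\top(x-s^*)\ge\|q\|_2^2-q^\top u_t+\|u_t\|_2^2+\alpha(\|s_t\|_1-\|s^*\|_1).$$
The first three terms on the right add up to at least $\frac12\|q-u_t\|_2^2+\frac12\|u_t\|_2^2$. Step 3 moves $x$ by $-\theta_t(q-u_t)$ on $G$, so it decreases $\Phi$ by at least
$$\theta_t\big(\tfrac12\|u_t\|_2^2+\alpha(\|s_t\|_1-\|s^*\|_1)\big).$$

Step 4 never increases $\Phi$. If the removed index has $|s_i^*|\le\tau/2$, it decreases $\Phi$ by $(s_i^*-x_i)^2/2\ge\tau^2/8$. Let $\nu$ be the number of such removals. Summing over the iterations,
$$\frac12\sum_t\theta_t\|u_t\|_2^2+\alpha\sum_t\theta_t(\|s_t\|_1-\|s^*\|_1)+\frac{\tau^2\nu}8\le\tau R.\tag{5.1}$$

By linear programming duality, there is $v\in\ker X^\top$ with $\|v\|_\infty\le1$ and $v^\top y=\|s^*\|_1$. Thus $\|s_t\|_1\ge v^\top s_t=\|s^*\|_1-v^\top u_t$. The orthogonality of the $u_t$ gives
$$\alpha\,v^\top\sum_t\theta_tu_t\le\alpha^2n+\frac14\sum_t\theta_t\|u_t\|_2^2 .$$
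Since $\alpha^2n=3\tau R/4$, it follows from (5.1) that $\nu\le14R/\tau$ and $\sum_t\theta_t\|u_t\|_2^2\le7\tau R$.

At most $2R/\tau$ indices have $|s_i^*|>\tau/2$. Step 4 is therefore executed at most $16R/\tau=K/2$ times. This bounds the number of calls, and shows that $\sum_t\theta_t\ge K/2$.

Let $\bar u=(I-H)(y-\bar s)$, which is the weighted average of the $u_t$. Orthogonality and (5.1) give
$$\|\bar u\|_2\le32RK^{-3/2},\qquad\|\bar s\|_1-\|s^*\|_1\le\frac{2\tau R}{\alpha K}\le14R\sqrt n\,K^{-3/2}.\tag{5.2}$$
As $y-X\hat g=\bar s+\bar u$, the first estimate follows. The second is Lemma 2.1 with $r=y-Xf_n=e+\bar b$ and $x=X(\hat g-f_n)$. ∎

We can now define $\mathcal T(n,\delta)$ precisely. It is the least $T$ for which a method with $T$ calls, given $R=\|e\|_1$, achieves $\|X(\hat g-f)\|_1<\|e\|_1/4$ for all $p$ and $k$, all designs with $2c_k(X)-1\ge\delta$, and all $y=Xf+e$ with $0<\|e\|_0\le k$.

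**Corollary 5.2.** *There is an absolute constant $C$ such that (1.2) holds for all $n\ge C$ and $0<\delta\le1/C$.*

*Proof.* For the upper bound, either read $X$ with $p<n$ calls, or use Theorem 5.1 with $K=\lceil(185\sqrt n/\delta)^{2/3}\rceil$.

For the lower bound, let $C_2$ be the constant of Theorem 4.3, and take
$$T=\Big\lfloor\frac1{C_3}\min\Big\{\frac n{\ell^2},\frac{(n/\delta^2)^{1/3}}{\ell}\Big\}\Big\rfloor,\qquad k=\lceil C_2T\ell^{3/2}\rceil .$$
If $C_3$ and then $n$ are large enough, (4.1) holds. The right side of (4.8) is at least an absolute constant times $\min\{1,\sqrt n/(T\ell)^{3/2}\}\ge\min\{1,C_3^{3/2}\delta\}$. It is therefore at least $\delta$ when $C_3$ is large and $\delta$ is small. ∎

**Remark 5.3.** Suppose that $z=0$, that $k\le m(X)$, and that $M$ is known. Start Algorithm 1 from $A=\{s\mid\operatorname{supp}s\subset M\}$. The proof of (5.2) is unchanged, with $s^*=e$. Now $X(\hat g-f)=e-\bar s-\bar u$ equals $-\bar u$ outside $M$. Since $c_k>1/2$,
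$$\|X(\hat g-f)\|_1\le2\|\bar u\|_1\le64R\sqrt n\,K^{-3/2}.$$
With $R=\|e\|_1$, a relative error below $1/4$ thus takes $O(n^{1/3})$ fits for every positive margin. The larger cost in Theorem 4.3 is the cost of locating the outliers.

## 6. Conclusions

We have determined, up to logarithmic factors, how far the iteration count of the algorithm in [6] can be improved by deterministic methods at constant relative accuracy. The condition $k\le m(X)$ is enough for exact recovery, but on its own it may leave a problem that takes almost $n$ least squares fits. For a small margin $\delta$, the worst-case cost is $\min\{n,(n/\delta^2)^{1/3}\}$. This is also what Theorem 5.1 needs to solve an arbitrary $\ell_1$ regression problem to relative accuracy of order $\delta$, so exact sparsity saves at most logarithmic factors.

Our lower bound chooses the outliers after the last query, and therefore does not cover randomized methods with a probability of failure. It also does not cover fits with changing row weights, as used in iteratively reweighted least squares [11]. We have not determined the logarithmic factors in (1.2), nor the exact cost for each prescribed value of $k$.

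## Appendix

*Proof of Lemma 3.3.* Call a quantity indexed by $j$ *predictable* if it is determined before $q_j$ is drawn. This is the case for $\lambda_j$ and for column $j$ of $S$.

Given the past, $q_j$ is uniform on the sphere of a subspace of dimension at least $d-2J-1\ge d/2$. A uniform unit vector $q$ in dimension $m$ satisfies $\mathbb E\exp(v^\top q)\le\exp(\|v\|_2^2/2m)$. Hence, for predictable vectors $v_j$,
$$\mathbb E\exp\Big(\sum_jv_j^\top q_j-\frac1d\sum_j\|v_j\|_2^2\Big)\le1.\tag{A.1}$$

*Step 1: a bound that ignores $S$.* For fixed unit vectors $\omega\in E$ and $a\in\mathbb R^J$, (A.1) gives $\mathbb P(\omega^\top Qa>s)\le\exp(-ds^2/4)$. Take a $1/4$-net of size at most $9^J$ for $a$, and one of size at most $9^m$ for each of the $\binom dm$ supports of size $m$ of $\omega$. A union bound shows that, with probability at least $9/10$,
$$\|Q^\top\omega\|_2^2\le C'\,\frac{J+m\log(3d/m)}d\,\|\omega\|_2^2\qquad(\omega\in E,\ \|\omega\|_0\le m,\ 1\le m\le d).\tag{A.2}$$

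Apply this with $m=\lceil\kappa d\rceil$, where $\kappa$ is a small absolute constant and $C_0$ is large. The $m$ largest entries of $Qa$ then have Euclidean norm at most $\|a\|_2/2$. The other entries are bounded by $\|a\|_2/(2\sqrt m)$, and their squares add up to at least $3\|a\|_2^2/4$. Thus
$$\|Qa\|_1\ge\sqrt\kappa\,d\,\tau(a).\tag{A.3}$$

*Step 2: few coordinates.* We claim that, outside a further event of probability $1/10$,
$$\|Qa\|_{(m)}\le C'\big(m\sqrt\ell\,\tau(a)+\sqrt d\,D(a)\big)\qquad(a\in\mathbb R^J,\ 1\le m\le d).\tag{A.4}$$
For $m>J/\ell$ this follows from (A.2). Let $m\le J/\ell$, and put $\theta=m\ell/J\in(0,1]$. Fix $\omega\in E$ with $m$ entries equal to $\pm1$ and the others zero. Define $\eta,\pi,\zeta\in\mathbb R^J$ by
$$\eta=Q^\top\omega,\qquad\pi=\eta+\zeta,\qquad\zeta=(1-\theta)S^\top\pi.$$
Since $S$ is strictly upper triangular, this is a recursion and $\zeta_j$ is predictable. From $\|\zeta\|_2\le(1-\theta)\|\pi\|_2$ we obtain
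$$\theta\|\pi\|_2^2\le\|\pi\|_2^2-\|\zeta\|_2^2=\|\eta\|_2^2+2\eta^\top\zeta.\tag{A.5}$$

Use (A.1) with $v_j=\frac{\theta d}{4m}\zeta_j\omega$. Except with probability $n^{-3m}$,
$$\eta^\top\zeta\le\frac\theta4\|\zeta\|_2^2+\frac{4m}{\theta d}\cdot3m\ell\le\frac\theta4\|\pi\|_2^2+\frac{12mJ}d .$$
There are at most $(2d)^m\le n^m$ vectors $\omega$, so this holds for all $m$ and $\omega$ except with probability $1/10$.

By (A.2), $\|\eta\|_2^2\le C'mJ/d$. Hence (A.5) gives $\|\pi\|_2\le C'J/\sqrt{d\ell}$, after enlarging $C'$. For every $a$,
$$\omega^\top Qa=\pi^\top\big((I-S)a+\theta Sa\big)\le\frac{C'J}{\sqrt{d\ell}}\big(D(a)+\theta\|a\|_2\big).$$
Since $J\le d$ and $\theta=m\ell/J$, this proves (A.4).

*Step 3: proof of (3.3) and (3.4).* Write $h,\tau,D$ for the values at $a$. Lemma 3.2(4) gives, for $1\le m\le d$,
$$\|h-\sqrt2\,Qa\|_{(m)}\le\sqrt{3\,(m\tau)(\sqrt d\,D)}.\tag{A.6}$$
The right side is at most $m\tau+\sqrt d\,D$. With (A.4) and a large $C_0$, we get $\|h\|_{(m)}\le C_0(m\sqrt\ell\,\tau+\sqrt d\,D)$. Taking for $m$ the number of entries with $|h_i|>C_0\sqrt\ell\,\tau$ yields (3.3).

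For $m=d$, the right side of (A.6) is at most $\sqrt\kappa\,d\tau+\sqrt d\,D/\sqrt\kappa$. Together with (A.3), this yields (3.4).

*Step 4: proof of (3.5).* Let $x$ be either $w_1$ or a sign vector $\varepsilon$ independent of the run. By Lemma 3.2(1), $\mathbb E\sum_j(\lambda_j^\top x)^2\le J$.

Condition on $x$, and apply (A.1) with $v_j=\pm s(\lambda_j^\top x)\mathbb 1_{\{i\}}$, where $s>0$. Sum over the two signs and over $i\le d$. Jensen's inequality then gives
$$s\,\mathbb E\|Zx\|_\infty\le\log(2d)+s^2J/d .$$
With $s=\sqrt{d\ell/J}$ we get $\mathbb E\|Zx\|_\infty\le2\sqrt{J\ell/d}$. By Markov's inequality, both $\|Zw_1\|_\infty$ and $\mathbb E_\varepsilon\|Z\varepsilon\|_\infty$ are at most $20\sqrt{J\ell/d}$, except with probability $1/5$.

We have $Yw_1=-\sqrt2\,Zw_1$ and $\mathbb E_\varepsilon|\mathbb 1^\top\varepsilon|/d\le1/\sqrt d$. Since $J\ge\ell$, (A.2) with $m=1$ shows that the rows of $QQ^\top$ have Euclidean norm at most $C'\sqrt{J/d}$. The maximal inequality for Rademacher sums gives $\mathbb E_\varepsilon\|QQ^\top\varepsilon\|_\infty\le C'\sqrt{2J\ell/d}$. This proves (3.5) for a large $C_0$.

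The exceptional events have total probability at most $2/5$, so a run with all three properties exists. ∎
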